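\documentclass[onecolumn,conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{remark}{\bf Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE\bf Critical Privacy Weights in Signaling Games\\
with Unrestricted Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An encoder observes $n$ private bits and a public variable on a finite alphabet, and commits to a signaling rule with any finite number of messages. It earns the mutual information delivered about the public variable, plus $\rho$ times the expected number of private bits that the decoder guesses incorrectly. We ask how large $\rho$ must be so that, for every source, the equilibrium message does not help the decoder to guess these bits. For one private bit the threshold is exactly $2$. For $n$ arbitrarily dependent bits it is $2^{\frac12 n\log n+O(n)}$, and it agrees up to a logarithmic factor with the largest norm of the inverse of a sign matrix. Independence reduces the threshold to the order of its logarithm: it is $n\log n+O(n)$ for pairwise independent private bits and $\frac12 n\log n+O(n)$ for mutually independent ones. For a single $k$-ary secret under the $0$--$1$ loss it is exactly $k(k-1)H_b(1/k)$, where $H_b$ is the binary entropy. If only one bit may be transmitted, no weight works for all sources.
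\end{abstract}

\section{Introduction}

A user who shares data with a service also reveals something about every attribute that is correlated with those data. Signaling games model this conflict by giving the user an objective with two terms, one for utility and one for privacy, and a weight $\rho$ that converts between them. The user is free to leak, and does so whenever the utility gained exceeds the weighted loss of privacy. We study the weight at which leaking stops altogether.

\subsection{Motivational Example}

Suppose that a metering company publishes a report on the consumption profile $Y$ of a household, and let $X_i$ indicate whether the house is occupied on day $i$. The company earns one unit for each bit of information about $Y$. A regulator charges it $\rho$ for each additional day that a reader of the report can guess correctly, on average. The company knows the joint law of $(X,Y)$, while the regulator knows only the number of days. Is there a charge under which the report is certain to give the reader no advantage? If so, how does it grow with the number of days?

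\subsection{Literature review}

Strategic communication was introduced in \cite{CS}, and its version with a committed sender in \cite{KG}. Senders with privacy concerns appear in \cite{FN,KGY}, among other works. Our starting point is the game of Stavrou, Sar{\i}ta\c{s} and Skoglund \cite{SSS}, in which utility is mutual information and privacy is Hamming distortion. They treat two binary sources and a symmetric single-bit encoder. Their Stackelberg encoder discloses the public bit if $\rho$ is sufficiently small, and holds the decoder to its prior distortion if $\rho$ is sufficiently large. Neither range is quantified there.

The weight at which leaking stops is the slope of a utility--privacy curve at zero leakage. Such curves have been studied for a fixed source, often with an encoder that sees only the public variable; observation models are compared in \cite{BWI}. The slope at zero under mutual-information leakage is examined in \cite{RGperfect}. The curve is shown to be piecewise linear for guessing probabilities in \cite{ADAL}, and is reduced to a linear program for total-variation leakage in \cite{RGtv}. The slope in the closed form of \cite[Theorem~1]{RGtv} is unbounded as the source varies. Messages that are independent of each of $n$ samples are studied in \cite{RRG}. We know of no earlier determination of the worst-case slope for the present game.

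Several of our tools are borrowed. The reduction to extreme posteriors follows \cite{KG,RGperfect,RGtv}, and the bound on their support size follows \cite{RRG}. That a fixed linear program admits a finite exact penalty is classical and follows from Hoffman's error bound \cite{Hoffman}. Our lower bounds for $n$ bits use the ill-conditioned matrices of Alon and V\~u \cite{AV}, which extend a construction of H{\aa}stad \cite{Hastad}. Posteriors that are uniform on a subset are used for the $0$--$1$ loss in \cite{SC}, and slicing distributions into level sets is familiar from functional representation lemmas \cite{LE}.

We keep the objectives of \cite{SSS}. In contrast to that work, we allow many private bits, any finite public alphabet and any finite number of messages, and we impose no symmetry on the encoder.

\subsection{Contributions}

For this model our results are the following.
\begin{itemize}
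\item[(i)] We solve the Stackelberg game for one private bit. The encoder passes from full disclosure to zero leakage at $\rho=2$, whatever the source. With single-bit transmission there is no such universal weight (Theorem~\ref{thm:one}).
\item[(ii)] For $n$ private bits we determine the worst-case critical weight, within a factor $\log(n+1)$, in terms of inverses of sign matrices. It is superexponential in $n$ even for a binary public variable (Theorem~\ref{thm:all}).
\item[(iii)] We find the worst-case critical weight up to $O(n)$ for pairwise independent and for mutually independent private bits, with arbitrary biases. The leading constants differ by a factor of two (Theorem~\ref{thm:ind}).
\item[(iv)] We find it exactly for a $k$-ary secret under the $0$--$1$ loss (Theorem~\ref{thm:kary}).
\end{itemize}

\section{Problem formulation and preliminaries}

Logarithms have base two, $a^{\pm}=\max\{\pm a,0\}$, and inequalities between vectors are coordinatewise. A \emph{source} is the law $P$ of a pair $(X,Y)$, where $X\in\{-1,1\}^n$ is private and $Y$ is public and takes finitely many values. After negating some coordinates of $X$, we assume that $\beta\triangleq\E X\ge0$.

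The encoder chooses a finite message alphabet and a channel from $(X,Y)$ to a message $Z$. From $Z$ the decoder produces $\hat X\in\{-1,1\}^n$ and $\hat Y$, where the alphabet of $\hat Y$ may be as large as that of $Z$. As in \cite{SSS}, the encoder and the decoder maximize, respectively,
\[
J^e=I(Y;\hat Y)+\rho\,\E\, d_H(X,\hat X),\qquad
J^d=I(Y;\hat Y)-\E\, d_H(X,\hat X).
\]
Here $\rho>0$, and $d_H$ counts the coordinates in which its arguments differ. Throughout, \emph{equilibrium} means Stackelberg equilibrium: the encoder commits first and the decoder plays a best response.

Every best response achieves $I(Y;\hat Y)=I(Y;Z)$ and errs on bit $i$ with probability $\frac12(1-\E|\E[X_i|Z]|)$. Without a message the least distortion is $D_0=\sum_i(1-\beta_i)/2$. The message lowers it by the \emph{leakage}
\[
L(Z)=\sum_{i=1}^n\E\big(\E[X_i|Z]\big)^-.
\]
The encoder's payoff is therefore $H(Y)+\rho D_0-\big(H(Y|Z)+\rho L(Z)\big)$, and the equilibrium encoders are the minimizers of $H(Y|Z)+\rho L(Z)$.

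Call an encoder \emph{private} if $L(Z)=0$, and let $C$ be the least value of $H(Y|Z)$ among private encoders. The \emph{critical weight} $\rho^*(P)$ is the least $r\ge0$ such that
\begin{equation}\label{eq:crit}
H(Y|Z)+rL(Z)\ge C\quad\text{for every encoder.}
\end{equation}
Thus every equilibrium is private if $\rho>\rho^*(P)$, and none is private if $\rho<\rho^*(P)$. Let $\rho_n^{\rm all}$ be the supremum of $\rho^*(P)$ over all sources with $n$ private bits and any finite public alphabet. Define $\rho_n^{\rm pair}$ and $\rho_n^{\rm ind}$ in the same way, with $X_1,\dots,X_n$ required to be pairwise or mutually independent. The dependence of $Y$ on $X$ is never restricted.

We describe messages by measures. For a nonnegative measure $\mu$ on $\Omega=\supp P$, with total mass $|\mu|$ and $Y$-marginal $\mu_Y$, put
\[
M(\mu)=\sum_{x,y}\mu(x,y)\,x,\qquad
F(\mu)=\sum_y\mu_Y(y)\log\frac{|\mu|}{\mu_Y(y)}.
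\]
We also apply $M$ to measures in $x$ alone and $F$ to measures in $y$ alone, and we write $\ip{g}{\mu}$ for the integral of $g$. An encoder is the same thing as a finite decomposition $P=\sum_z\mu_z$, and
\[
H(Y|Z)=\sum_zF(\mu_z),\qquad L(Z)=\sum_iL_i,\qquad
L_i\triangleq\sum_zM_i(\mu_z)^-,\qquad \sum_zM_i(\mu_z)^+=L_i+\beta_i .
\]
The function $F$ is nonnegative and homogeneous of degree one. For $|\nu|=s$ and $|\mu|=t$, the usual bounds on the entropy of a mixture give
\begin{equation}\label{eq:mix}
0\le F(\mu+\nu)-F(\mu)-F(\nu)\le(s+t)H_b\Big(\frac{s}{s+t}\Big)
\le G(s,t)\triangleq s\log\Big(e\Big(1+\frac ts\Big)\Big),
\end{equation}
where $G(0,t)=0$. In particular $F$ is monotone. The function $G$ is nondecreasing in both arguments. It is concave and homogeneous, hence superadditive.

Finally, let $\ell=\log(n+1)$, let $\mathbf e_i$ be the $i$th unit vector, and define
\[
\chi_n=\max\big\{\|B^{-1}\mathbf e_i\|_1:\ B\text{ an invertible $\pm1$ matrix of order }k\le n,\ 1\le i\le k\big\}.
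\]
Alon and V\~u \cite{AV} construct, for every $n$, an invertible $0/1$ matrix $A$ of order $n$ whose inverse has an entry of magnitude at least $2^{\frac12n\log n-O(n)}$. The inverse of the sign matrix $\left(\begin{smallmatrix}1&\mathbf 1^T\\ \mathbf 1&\mathbf 1\mathbf 1^T-2A\end{smallmatrix}\right)$ contains the block $-A^{-1}/2$. In the other direction, Cramer's rule and Hadamard's inequality give $\chi_n\le n^{n/2+1}$. Hence
\begin{equation}\label{eq:AV}
\log\chi_n=\tfrac12n\log n+O(n).
\end{equation}
All implied constants in this paper are absolute.

\section{Main Results}

We begin by reducing the encoder's choices. For $s\in\{-1,1\}^n$, let $\Pi_s$ be the polytope of probability measures $\mu$ on $\Omega$ with $s_iM_i(\mu)\ge0$ for all $i$. A measure is \emph{basic} if it is a positive multiple of a vertex of some $\Pi_s$.

\begin{lemma}\label{lem:basic}(Basic messages)
\begin{itemize}
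\item[(i)] If $\mu$ is basic, then $F(\mu)\le\ell|\mu|$, and for each $i$ either $M_i(\mu)=0$ or $|M_i(\mu)|\ge|\mu|/\chi_n$.
\item[(ii)] Every message can be split into finitely many basic messages without changing any $L_i$ and without increasing $H(Y|Z)$. Consequently, equilibria exist and $C$ is attained, in both cases with at most $|\Omega|$ messages.
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:basic}.\end{IEEEproof}

\begin{thm}\label{thm:one}(One private bit)
Let $n=1$, and let $\Delta$ be the leakage of $Z=Y$.
\begin{itemize}
\item[(i)] If $\rho<2$, every equilibrium has $I(Y;Z)=H(Y)$ and $L(Z)=\Delta$.
\item[(ii)] If $\rho>2$, every equilibrium has $I(Y;Z)=H(Y)-2\Delta$ and $L(Z)=0$. For binary $Y$, some equilibrium encoder sends either $Y$ or a single erasure symbol.
\item[(iii)] Suppose instead that the encoder may use only two messages. Then for every $\rho$ there is a source with binary $Y$ for which no equilibrium is private.
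\end{itemize}
By (i) and (ii), $\rho^*(P)=2$ whenever $\Delta>0$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:one}.\end{IEEEproof}

A universal weight exists for every $n$, but it is very large.

\begin{thm}\label{thm:all}(Arbitrary dependence)
For every $n\ge1$,
\[
2\chi_n\le\rho_n^{\rm all}\le2\chi_n\log(n+1).
\]
Hence $\rho_n^{\rm all}=2^{\frac12n\log n+O(n)}$. Moreover, there is a source in which $Y$ and all $X_i$ are fair bits, and for which every equilibrium has $I(Y;Z)=1$ if $\rho<2\chi_n$ and $I(Y;Z)=0$ if $\rho>2\chi_n$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:all}.\end{IEEEproof}

The upper bound is proved by dissolving every leaking message entirely. Under independence a message can instead be repaired with a small amount of mass, which has to be taken from other messages. The next lemma assigns a price $u(x)$ to mass at $x$.

\begin{lemma}\label{lem:price}(Prices)
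For every source there are a function $\phi:\Omega\to(-\infty,\ell]$ and a vector $\lambda\ge0$ with the following properties, where $u(x)\triangleq\ell-\max_{y:(x,y)\in\Omega}\phi(x,y)\ge0$ for $x\in\supp P_X$.
\begin{itemize}
\item[(i)] $\ip{\phi}{P}=C+\ip{\lambda}{\beta}$. Also $\ip{\lambda}{\beta}\le\ell$ and $\E u(X)\le\ell$.
\item[(ii)] If $M(\mu)\ge0$, then $\ip{\phi}{\mu}\le F(\mu)+\ip{\lambda}{M(\mu)}$. Equality holds for each message of a private encoder that attains $C$.
\item[(iii)] Let $\nu\le\mu$ be measures on $\Omega$, and let $\sigma$ be a measure on $\supp P_X$. If $N\triangleq M(\mu)-M(\nu)+M(\sigma)\ge0$, then
\begin{equation}\label{eq:exchange}
\ip{\phi}{\mu-\nu}\le F(\mu)+\ip{\lambda}{N}+\ip{u}{\sigma}+G(|\sigma|,|\mu|).
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

For uniform $X$, the bound $\E u(X)\le\ell$ alone would allow a single point to have price $2^n\ell$. Mutual independence rules this out.

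\begin{lemma}\label{lem:linear}(Prices under independence)
There is an absolute constant $K\ge0$ with the following property. Let $X_1,\dots,X_n$ be mutually independent, let $u$ be as in Lemma~\ref{lem:price}, and put $S=\{i:\beta_i>1/2\}$. Then $u(x)\le Kn$ for every $x\in\{-1,1\}^n$ that equals $1$ on $S$.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:linear}.\end{IEEEproof}

\begin{thm}\label{thm:ind}(Pairwise and mutual independence)
We have
\[
\rho_n^{\rm pair}=n\log n+O(n),\qquad \rho_n^{\rm ind}=\tfrac12n\log n+O(n).
\]
Both lower bounds already hold with fair private bits and a ternary public variable.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:ind}.\end{IEEEproof}

The other natural extension of a private bit is a single $k$-ary symbol with $d_H(x,\hat x)=1\{x\ne\hat x\}$. The leakage is then $L(Z)=\sum_z\max_x\Pr(X=x,Z=z)-\max_xP_X(x)$, and $\rho^*(P)$ is again defined by \eqref{eq:crit}.

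\begin{thm}\label{thm:kary}(One $k$-ary secret)
For $k\ge2$, the maximum of $\rho^*(P)$ over all sources with a $k$-ary secret under the $0$--$1$ loss is $k(k-1)H_b(1/k)$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{app:kary}.\end{IEEEproof}

\begin{remark}(Technical comments)
{\bf (TC1)} The three growth rates have a common origin. A basic message can have a posterior mean as small as $\delta=1/\chi_n$. Under arbitrary dependence, removing this mean can cost a whole bit. Under pairwise independence it can be cancelled by adding mass $\delta$, at a cost of about $\delta\log(1/\delta)$. Under mutual independence one can flip a coordinate on mass $\delta/2$, which halves the cost.
{\bf (TC2)} By Theorem~\ref{thm:kary} with $k=2^n$, protecting $n$ bits against a guess of the whole block requires a weight of order $n2^n$. This is far below the weight needed to protect every bit.
\end{remark}

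\begin{remark}(Connection to similar work)
If the private bits are fair, $L(Z)$ is the sum over $i$ of the total-variation leakage of \cite{RGtv} about $X_i$. In that case $L(Z)=0$ says that $Z$ is independent of each $X_i$, which is the constraint of \cite{RRG}. By \eqref{eq:crit}, relaxing it to $L(Z)\le\varepsilon$ gains at most $\rho^*(P)\varepsilon$ bits. Theorems~\ref{thm:all} and~\ref{thm:ind} are thus also stability results for perfect sample privacy, for an encoder that observes $Y$ as well as $X$.
\end{remark}

\section{Numerical Results}

We evaluate Theorem~\ref{thm:one} on the example of \cite{SSS}. In the $0/1$ notation used there, the pairs $(x,y)=(0,0),(0,1),(1,0),(1,1)$ have probabilities $0.3,0.1,0.2,0.4$. Then $H(Y)=1$ and $\Delta=0.1$. For every $\rho>2$, an equilibrium encoder erases the pair $(0,0)$ with probability $1/3$, erases $(1,1)$ with probability $1/4$, and otherwise sends $Y$. It delivers $0.8$ bits with no leakage.

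The symmetric single-bit encoders of \cite{SSS} have parameters $(\kappa_1,\kappa_2)\in[0,1]^2$, and are private when $0.4\le0.7\kappa_1+0.3\kappa_2\le0.6$. By convexity, the best of these is one of the four vertices of this region. Evaluating them gives about $0.53$ bits, attained at $(6/7,0)$.

\section{Conclusion and Future Research}

With unrestricted finite messages, a weight that depends only on the number of private bits forces a committed encoder to leak nothing. The size of this weight is governed by the dependence among those bits. Our results for $n\ge2$ concern the worst case, and particular sources can have much smaller critical weights.

We have not determined whether the factor $\log(n+1)$ in Theorem~\ref{thm:all} is needed. Also open is the worst case when $Y=(Y_1,\dots,Y_n)$ and the pairs $(X_i,Y_i)$ are independent, for which Theorem~\ref{thm:ind} gives only an upper bound.

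\appendices

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(i) By homogeneity, let $\mu$ be a vertex of $\Pi_s$. Let $k$ be the size of its support, and put $I=\{i:M_i(\mu)=0\}$. Restrict the constant function $1$ and the coordinate functions $x_i$ to $\supp\mu$, and view them as vectors in $\mathbb R^k$. The vectors $1$ and $(x_i)_{i\in I}$ span $\mathbb R^k$. Otherwise a small nonzero vector orthogonal to them could be both added to and subtracted from $\mu$ within $\Pi_s$. Hence $k\le n+1$ and $F(\mu)\le\ell$. Moreover, $(x_i)_{i\in I'}$ is linearly independent for some $I'\subseteq I$ of size $k-1$.

Suppose that $M_j(\mu)\ne0$. The vectors $x_i$, $i\in I'$, are orthogonal to $\mu$, and $x_j$ is not. So the matrix $B$ with first row $x_j$ and remaining rows $(x_i)_{i\in I'}$ is an invertible sign matrix of order $k\le n$. Since $B\mu=M_j(\mu)\mathbf e_1$, we obtain $1=\|\mu\|_1\le|M_j(\mu)|\chi_n$.

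(ii) Given a message $\mu\neq0$, choose $s$ with $\mu/|\mu|\in\Pi_s$, and write $\mu$ as a positive combination of vertices of $\Pi_s$. Each $M_i^-$ is linear on the cone generated by $\Pi_s$, so $L_i$ is unchanged. By \eqref{eq:mix}, $H(Y|Z)$ does not increase. Both minimization problems thus become linear programs in the weights of finitely many vertices; for $C$ one uses only the vertices of $\Pi_{\mathbf 1}$. Each program has $|\Omega|$ equality constraints and a nonempty compact feasible set. It therefore has an optimal solution with at most $|\Omega|$ nonzero weights.

\section{Proof of Theorem~\ref{thm:one}}\label{app:one}

Let $p_e$ be the least error probability in guessing $Y$ from $Z$. The decoder can guess $Y$ and then apply the best rule for guessing $X$ from $Y$. Hence
\begin{equation}\label{eq:pe}
L(Z)\ge\Delta-p_e .
\end{equation}
The inequality $p_e\le H(Y|Z)/2$ of \cite{HR} now gives
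\begin{equation}\label{eq:line}
H(Y|Z)+2L(Z)\ge2\Delta .
\end{equation}

(i) For $\rho<2$, \eqref{eq:line} implies $H(Y|Z)+\rho L(Z)\ge\rho\Delta+(1-\rho/2)H(Y|Z)$. The encoder $Z=Y$ has cost $\rho\Delta$. So every equilibrium has $H(Y|Z)=0$ and $L(Z)=\Delta$.

(ii) For $\rho>2$, \eqref{eq:line} implies $H(Y|Z)+\rho L(Z)\ge2\Delta+(\rho-2)L(Z)$. It suffices to find a private encoder with $H(Y|Z)\le2\Delta$. If $\Delta=0$, take $Z=Y$. Otherwise put $g_y=P(1,y)-P(-1,y)$ and $\theta=\Delta/(\Delta+\beta)$, and note that $\sum_yg_y^-=\Delta$ and $\sum_yg_y^+=\Delta+\beta$. For each $y$, erase mass $g_y^-$ at $(-1,y)$ and mass $\theta g_y^+$ at $(1,y)$, and send $y$ on what remains.

The message $y$ has $F=0$ and $M=(1-\theta)g_y^+\ge0$. The erased measure has mass $2\Delta$ and $M=0$. By Lemma~\ref{lem:basic} with $\ell=1$, it splits into messages with no leakage and total $F$ at most $2\Delta$. For binary $Y$ it has only two atoms, so no splitting is needed.

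(iii) Let $0<\Delta<1/4$, and take $Y\in\{0,1\}$ with $P(1,0)=\frac12$, $P(1,1)=\frac14-\frac\Delta2$ and $P(-1,1)=\frac14+\frac\Delta2$. Then $Y$ is fair and $Z=Y$ has leakage $\Delta$. Consider a private encoder with two messages.

If one message has probability below $1/4$, the other gives mass at least $1/4$ to each value of $Y$, and so $H(Y|Z)\ge1/2$. Otherwise, since $p_e\ge\Delta$ by \eqref{eq:pe}, some message gives mass at least $\Delta/2$ to its less likely value of $Y$ and at least $1/8$ to the other. In both cases, monotonicity of $F$ yields $H(Y|Z)\ge\frac\Delta2\log\frac1{4\Delta}$. For small $\Delta$ this exceeds the cost $\rho\Delta$ of $Z=Y$.

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\emph{Upper bound.} By Lemma~\ref{lem:basic}(ii), it suffices to check \eqref{eq:crit} for encoders whose messages $\mu_z$ are basic. Put $\theta_i=L_i/(L_i+\beta_i)$, with $\theta_i=0$ if $L_i=0$. Let $t_{z,i}$ be $1$, $0$ or $\theta_i$ according as $M_i(\mu_z)$ is negative, zero or positive. Put $t_z=\max_it_{z,i}$ and $\pi=\sum_zt_z\mu_z$. Then $M_i(\pi)\ge-L_i+\theta_i(L_i+\beta_i)=0$ for all $i$. By Lemma~\ref{lem:basic}(i),
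\[
|\pi|\le\sum_{i,z}t_{z,i}|\mu_z|\le\chi_n\sum_{i,z}t_{z,i}|M_i(\mu_z)|=2\chi_nL(Z).
\]
Form a new encoder from the measures $(1-t_z)\mu_z$ and the basic pieces of $\pi$. It is private, because $t_z=1$ whenever $M(\mu_z)$ has a negative coordinate. Therefore $C\le H(Y|Z)+\ell|\pi|\le H(Y|Z)+2\chi_n\ell L(Z)$.

\emph{Lower bound.} We first show that for every $k\ge1$ there are a random vector $V\in\{-1,1\}^k$ and $w\in\mathbb R^k$ such that
\begin{equation}\label{eq:V}
\ip{w}{V}=1\ \text{ almost surely},\qquad \E V=\mathbf e_1/w_1,
\end{equation}
and $w_1=\|w\|_\infty=\chi_k$. Take a matrix $B$ that attains $\chi_k$, with its rows ordered so that $\|B^{-1}\mathbf e_1\|_1=\chi_k$. Negating a column of $B$ negates the corresponding row of $B^{-1}$. We may therefore assume that $v=B^{-1}\mathbf e_1/\chi_k$ is a probability vector. Let $V$ be the $j$th column of $B$ with probability $v_j$, and let $w^T=\mathbf 1^TB^{-1}$. The claims follow from $w^TB=\mathbf 1^T$, $Bv=\mathbf e_1/\chi_k$ and $|w_i|\le\|B^{-1}\mathbf e_i\|_1$, where $w_1=\chi_k$. If $B$ has order less than $k$, append independent fair signs to $V$ and zeros to $w$.

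Now take $k=n$, let $Y$ be a fair sign independent of $V$, and put $X=YV$. Then $\beta=0$, so $L(Z)=\frac12\E\|\E[X|Z]\|_1$. Also $Y=\ip{w}{X}$. Since $H_b(\frac{1+a}2)\ge1-|a|$, every encoder satisfies
\[
H(Y|Z)\ge1-\E\big|\ip{w}{\E[X|Z]}\big|\ge1-2\chi_nL(Z).
\]
The pair $(H(Y|Z),L(Z))$ equals $(0,\frac1{2\chi_n})$ for $Z=Y$ and $(1,0)$ for constant $Z$. Exactly as in Appendix~\ref{app:one}, the first pair is the only minimizer for $\rho<2\chi_n$, and the second is the only minimizer for $\rho>2\chi_n$. Hence $\rho^*(P)=2\chi_n$. The asymptotic formula follows from \eqref{eq:AV}.

\section{Proof of Lemma~\ref{lem:price}}\label{app:price}

By Appendix~\ref{app:basic}, $C$ is the minimum of $\sum_va_vF(v)$ subject to $a\ge0$ and $\sum_va_vv=P$, where $v$ runs over the vertices of $\Pi_{\mathbf 1}$. Linear programming duality gives $\phi_0:\Omega\to\mathbb R$ with $\ip{\phi_0}{P}=C$ and $\ip{\phi_0}{v}\le F(v)$ for all such $v$. By superadditivity of $F$, we have $\ip{\phi_0}{\mu}\le F(\mu)$ whenever $M(\mu)\ge0$.

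By Lemma~\ref{lem:basic}(i), the maximum of $\ip{\phi_0}{\cdot}$ over $\Pi_{\mathbf 1}$ is at most $\ell$. Duality for this second program gives $\lambda\ge0$ such that
\[
\phi(x,y)\triangleq\phi_0(x,y)+\ip{\lambda}{x}\le\ell\quad\text{on }\Omega .
\]
Then $\ip{\phi}{P}=C+\ip{\lambda}{\beta}$ lies in $[0,\ell]$, and $\E u(X)\le\ell-\ip{\phi}{P}$. This proves (i) and the inequality in (ii). When that inequality is summed over the messages of a private encoder attaining $C$, the two sides agree. So equality holds for each message.

For (iii), minimize $\ip{u}{\sigma'}$ over the measures $\sigma'$ on $\supp P_X$ with $|\sigma'|=|\sigma|$ and $M(\sigma')=M(\sigma)$. There are $n+1$ equality constraints, so some minimizer has at most $n+1$ atoms. Attach to each atom $x$ a value $y$ that maximizes $\phi(x,y)$, and call the resulting measure on $\Omega$ $\tilde\sigma$. Since $F(\tilde\sigma)\le\ell|\sigma|$,
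\[
\ip{\phi}{\tilde\sigma}=\ell|\sigma|-\ip{u}{\sigma'}\ge F(\tilde\sigma)-\ip{u}{\sigma}.
\]
Part (ii), \eqref{eq:mix} and the monotonicity of $F$ and $G$ give
\[
\ip{\phi}{\mu-\nu+\tilde\sigma}\le F(\mu)+F(\tilde\sigma)+G(|\sigma|,|\mu|)+\ip{\lambda}{N}.
\]
Subtracting the first inequality from the second proves \eqref{eq:exchange}.

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We show that mass can always be replaced by twice as much mass of a noisier kind, and iterate until it is spread over the whole cube.

Let $W$ be the complement of $S$. For $i\in W$, both values of $X_i$ have probability at least $1/4$. Let $T$ be the Markov kernel on $\supp P_X$ that treats the coordinates independently and resamples coordinate $i$ from $P_{X_i}$, with probability $1/2$ if $i\in W$ and with probability $1$ if $i\in S$. Let $\bar x$ be the mean of $T(\cdot|x)$. Then $2\bar x_i-x_i$ equals $\beta_i$ on $W$ and $2\beta_i-x_i$ on $S$, so
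\begin{equation}\label{eq:drift}
0\le2\bar x-x\le4\beta .
\end{equation}

\emph{Step 1: sets.} Let $D\subseteq\supp P_X$ have probability $\alpha>0$, and let $P_D$ be the unnormalized restriction of $P_X$ to $D$. Take a private encoder $(\mu_z)$ that attains $C$. Let $\nu_z$ be the restriction of $\mu_z$ to $\{x\in D\}$, and let $\sigma_z$ be twice the image under $T$ of the $X$-marginal of $\nu_z$. By \eqref{eq:drift}, $0\le M(\sigma_z)-M(\nu_z)\le4|\nu_z|\beta$. Apply \eqref{eq:exchange}, subtract the equality in Lemma~\ref{lem:price}(ii), and use $\ip{\lambda}{\beta}\le\ell$. The result is
\[
-\ip{\phi}{\nu_z}\le4\ell|\nu_z|+\ip{u}{\sigma_z}+G(2|\nu_z|,|\mu_z|).
\]
We sum over $z$, using $u(x)\le\ell-\phi(x,y)$ and the superadditivity of $G$. Since $G(2\alpha,1)\le2\alpha\log\frac{3e}{2\alpha}\le2\alpha\log\frac1\alpha+5\ell\alpha$, we obtain
\begin{equation}\label{eq:set}
\ip{u}{P_D}\le2\ip{u}{P_DT}+2\alpha\log\frac1\alpha+10\ell\alpha .
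\end{equation}

\emph{Step 2: densities.} Let $Q$ be a probability measure with density $f$ relative to $P_X$, and put $\alpha(t)=P_X(f>t)$. Then $Q=\int_0^\infty P_{\{f>t\}}\,dt$, and $\alpha$ is a probability density on $(0,\infty)$ with mean $\E f^2/2$. The exponential law has the largest differential entropy for a given mean, so $\int\alpha\log(1/\alpha)\,dt\le\log(e\,\E f^2/2)$. Integrating \eqref{eq:set} over $t$ gives
\begin{equation}\label{eq:rec}
\ip{u}{Q}\le2\ip{u}{QT}+2\log\E f^2+11\ell .
\end{equation}

\emph{Step 3: iteration.} Fix $a\in\{-1,1\}^W$. Let $Q_0$ be either $\delta_a\otimes P_{X_S}$ or the point mass at $(a,\mathbf 1_S)$, and let $f_j$ be the density of $Q_j=Q_0T^j$. In both cases $\E f_0^2\le\max f_0\le4^n$, and for $j\ge1$,
\[
f_j(x)=\prod_{i\in W}\big(1+2^{-j}\xi_i\big),\qquad
\xi_i=\frac{1\{x_i=a_i\}}{\Pr(X_i=a_i)}-1 .
\]
Under $P_X$ the $\xi_i$ are independent and centered, with $|\xi_i|\le3$ and $\E\xi_i^2\le3$. Expanding the second and fourth powers of each factor yields
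\[
\E f_j^2\le\exp(3n4^{-j})\quad(j\ge0),\qquad
\E f_j^4\le\exp(81n4^{-j})\quad(j\ge1).
\]
Let $J$ be the least positive integer with $4^J\ge n$, so that $2^J\le2\sqrt n$. Applying \eqref{eq:rec} to $Q_0,\dots,Q_{J-1}$ gives
\[
\ip{u}{Q_0}\le2^J\ip{u}{Q_J}+\sum_{j=0}^{J-1}2^j\big(9n4^{-j}+11\ell\big)
\le2\sqrt n\,\ip{u}{Q_J}+18n+22\ell\sqrt n .
\]
Put $\bar u(x_W)=\E[u(X)|X_W=x_W]$ and $U=\max\bar u$. The function $f_J$ depends only on $x_W$, while $\bar u\ge0$ and $\E\bar u\le\ell$. By H\"older's inequality,
\[
\ip{u}{Q_J}=\E[f_J\bar u]\le(\E f_J^4)^{1/4}(\E\bar u^{4/3})^{3/4}\le e^{21}U^{1/4}\ell^{3/4}.
\]
Since $\ell=O(n^{1/3})$, there is an absolute constant $K_0$ such that
\begin{equation}\label{eq:self}
\ip{u}{Q_0}\le K_0\big(n+n^{3/4}U^{1/4}\big).
\end{equation}
For the first choice of $Q_0$, the left side is $\bar u(a)$. Maximizing over $a$ gives $U/n\le K_0(1+(U/n)^{1/4})$, and hence $U=O(n)$. For the second choice, \eqref{eq:self} now reads $u(a,\mathbf 1_S)=O(n)$, as claimed.

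\section{Proof of Theorem~\ref{thm:ind}}\label{app:ind}

\subsection{Upper bounds}

Take $\phi,\lambda,u$ from Lemma~\ref{lem:price}, and let $\kappa\ge2\ell$ be a number depending only on $n$, specified below. For a basic probability measure $\mu$, put $m=M(\mu)$ and
\[
A=\{i:m_i<0\}\cup\{i:m_i>0,\ \lambda_i>\kappa\},\qquad t=\sum_{i\in A}|m_i| .
\]
Let $m^\circ\ge0$ be obtained from $m$ by setting the coordinates in $A$ to zero. We will prove that
\begin{equation}\label{eq:goal}
\ip{\phi}{\mu}\le F(\mu)+\ip{\lambda}{m^\circ}+\kappa t
=F(\mu)+\sum_i\big(\kappa m_i^-+\min\{\lambda_i,\kappa\}m_i^+\big).
\end{equation}
The outer inequality is homogeneous in $\mu$. Summing it over an encoder with basic messages gives
\[
C+\ip{\lambda}{\beta}\le H(Y|Z)+\sum_i\big(\kappa L_i+\min\{\lambda_i,\kappa\}(L_i+\beta_i)\big)
\le H(Y|Z)+2\kappa L(Z)+\ip{\lambda}{\beta}.
\]
Thus \eqref{eq:goal} implies $\rho^*(P)\le2\kappa$.

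If $t=0$, then \eqref{eq:goal} is Lemma~\ref{lem:price}(ii). Assume $t>0$, so that $t\ge1/\chi_n$ by Lemma~\ref{lem:basic}(i). If $\lambda_i>\kappa$, then $\beta_i<1/2$, because $\lambda_i\beta_i\le\ell$. Together with $\beta\ge0$, this shows that $\Pr(X_i=-\sgn m_i)\ge1/4$ for all $i\in A$.

\emph{Pairwise independence.} Apply \eqref{eq:exchange} with $\nu=0$ and
\[
\sigma=\sum_{i\in A}|m_i|\,P_X(\,\cdot\mid X_i=-\sgn m_i).
\]
Conditioning on $X_i$ leaves the means of the other coordinates unchanged, so $m^\circ\le N\le m^\circ+t\beta$. Furthermore, $|\sigma|=t$, $\ip{u}{\sigma}\le4\ell t$ and $G(t,1)\le t\log(e(1+\chi_n))$. Hence \eqref{eq:goal} holds with $\kappa=\log(e(1+\chi_n))+5\ell$. By \eqref{eq:AV},
\[
\rho_n^{\rm pair}\le2\log\big(e(1+\chi_n)\big)+10\ell=n\log n+O(n).
\]

\emph{Mutual independence.} Draw $(x,y)$ from $\mu$. Independently for each $i\in A$ with $x_i=\sgn m_i$, flip $x_i$ with probability $|m_i|/(1+|m_i|)$. Coordinate $i\in A$ is flipped with overall probability $|m_i|/2$, so the new point has mean $m^\circ$. The event $\mathcal E$ that some flip occurs has probability $s\le t/2$. On $\mathcal E$, also set every coordinate in $S$ to $1$.

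Let $\nu$ be the law of the original pair restricted to $\mathcal E$, and let $\sigma$ be the law of the final point restricted to $\mathcal E$. Both have mass $s$. The measure $\sigma$ lives on points that equal $1$ on $S$. These lie in $\supp P_X$, and $\ip{u}{\sigma}\le Kns$ by Lemma~\ref{lem:linear}. The vector $N$ is the mean of the final point. Setting a coordinate $i\in S$ to $1$ on $\mathcal E$ raises its mean by at most $2s\le4s\beta_i$, so $m^\circ\le N\le m^\circ+4s\beta$. Since $\ip{\phi}{\nu}\le\ell s$, \eqref{eq:exchange} gives
\[
\ip{\phi}{\mu}\le F(\mu)+\ip{\lambda}{m^\circ}+(5\ell+Kn)s+G(s,1).
\]
Finally, $G(s,1)\le G(t/2,1)\le\frac t2\log(e(1+2\chi_n))$. Hence \eqref{eq:goal} holds with $2\kappa=\log(e(1+2\chi_n))+5\ell+Kn$, and
\[
\rho_n^{\rm ind}\le\log\big(e(1+2\chi_n)\big)+5\ell+Kn=\tfrac12n\log n+O(n).
\]

\subsection{Lower bounds}

\emph{Step 1: a source with a prescribed private marginal.} Let $(V,w)$ satisfy \eqref{eq:V} in dimension $n$, with $w_1>0$. Suppose that $P_X$ has mean zero, that its support contains those of $V$ and $-V$, and that $|\ip{w}{x}|\le R$ on its support. In particular $R\ge1$. We construct a source with this marginal and
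\begin{equation}\label{eq:low}
\rho^*(P)\ge\frac{2w_1}{R}\log(R+1).
\end{equation}
Let $Y\in\{-1,0,1\}$. Put $P(x,\pm1)=\frac\eta2\Pr(\pm V=x)$, and give the rest of $P_X(x)$ to $Y=0$. This is possible for small $\eta>0$. Since $\E[X|Y=0]=0$, the encoder $Z=Y$ has $H(Y|Z)=0$ and $L(Z)=\eta/(2w_1)$.

As $\beta=0$, every message $\mu$ of a private encoder has $M(\mu)=0$. Let $p_+,p_-,p_0$ be the masses that it gives to the three values of $Y$, and put $\delta=|p_+-p_-|$. From $\ip{w}{M(\mu)}=0$ we get $\delta\le Rp_0$. If, say, $p_+\ge p_-$, then $(p_+,p_-,p_0)\ge(p_-,p_-,0)+(\delta,0,\delta/R)$. By \eqref{eq:mix} and $\log(R+1)\le R$,
\[
F(\mu)\ge2p_-+\frac\delta R\log(R+1)\ge(p_++p_-)\frac{\log(R+1)}R .
\]
Summing over messages gives $C\ge\eta\log(R+1)/R$. Now \eqref{eq:crit} with $Z=Y$ proves \eqref{eq:low}.

\emph{Step 2: making $w_1$ dominant.} Given a pair satisfying \eqref{eq:V} and an integer $q\ge1$, replace the coordinate $V_1$ by $q+2$ signs $(U_0,\dots,U_{q+1})$, using fresh randomness as follows. With probability $\frac{q+1}{2q}$, all of them equal $V_1$, except for a uniformly chosen one among $U_1,\dots,U_{q+1}$. Otherwise all of them equal $-V_1$. Direct calculation gives
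\[
qU_0-\sum_{j=1}^{q+1}U_j=V_1,\qquad \E[U_0|V]=V_1/q,\qquad \E[U_j|V]=0\quad(j\ge1).
\]
Make $U_0$ the first coordinate, with weight $qw_1$, and give each other $U_j$ the weight $-w_1$. The new pair satisfies \eqref{eq:V}, and the dimension has grown by $q+1$.

For large $n$, put $b=\lceil n^{1/3}\rceil$, $q=b^2-1$ and $k=n-2b^2$. Apply this operation twice to the pair of dimension $k$ from Appendix~\ref{app:all}. The result $(V,w)$ has dimension $n$ and $w_1=q^2\chi_k$. The weights on a block $\mathcal B$ of $b^2$ coordinates equal $-q\chi_k$, and the remaining weights have magnitude at most $\chi_k$. Hence
\begin{equation}\label{eq:range}
|\ip{w}{x}|\le\chi_k\Big(q^2+q\Big|\sum_{i\in\mathcal B}x_i\Big|+n\Big)\qquad\text{for all }x\in\{-1,1\}^n .
\end{equation}
By \eqref{eq:AV}, $\log\chi_k=\frac12n\log n+O(n)$.

\emph{Step 3: mutual independence.} Let $P_X$ be uniform. By \eqref{eq:range} we may take $R=\chi_k(q^2+q(q+1)+n)=w_1(2+O(n^{-1/3}))$. Then \eqref{eq:low} gives
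\[
\rho_n^{\rm ind}\ge\big(1-O(n^{-1/3})\big)\log\chi_k=\tfrac12n\log n+O(n).
\]

\emph{Step 4: pairwise independence.} Let $Q$ be uniform on the nonempty set $\{x:|\sum_{i\in\mathcal B}x_i|=b\}$. Under $Q$ all coordinates have mean zero. Those in $\mathcal B$ are exchangeable, and the square of their sum is $|\mathcal B|$, so they are uncorrelated. The coordinates outside $\mathcal B$ are independent of all the others.

For $i<j$ and $\epsilon=\pm1$, let $Q_{ij}^\epsilon$ be the law obtained from $Q$ by overwriting $x_j$ with $\epsilon x_i$. It has mean zero, and its only nonzero correlation between distinct coordinates is $\E x_ix_j=\epsilon$. On its support, the sum over $\mathcal B$ has magnitude at most $b+2$. Put $\Gamma_{ij}=\E V_iV_j$, and let $P_X$ be proportional to
\[
\tfrac12(P_V+P_{-V})+\sum_{i<j:\ \Gamma_{ij}\ne0}|\Gamma_{ij}|\,Q_{ij}^{-\sgn\Gamma_{ij}} .
\]
All means and correlations cancel, so the bits are fair and pairwise independent. At each point of $\supp P_X$, either $|\ip{w}{x}|=1$ or the sum over $\mathcal B$ has magnitude at most $b+2$. By \eqref{eq:range} we may take $R=\chi_k(q^2+q(b+2)+n)=w_1(1+O(n^{-1/3}))$. Then \eqref{eq:low} gives
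\[
\rho_n^{\rm pair}\ge\big(2-O(n^{-1/3})\big)\log\chi_k=n\log n+O(n).
\]

\section{Proof of Theorem~\ref{thm:kary}}\label{app:kary}

A \emph{transversal} with domain $D\ne\emptyset$ is the counting measure on a subset of $\Omega$ of the form $\{(x,f(x)):x\in D\}$. Given a message $\mu$, for each $x$ lay the masses $\mu(x,y)$ end to end on $[0,\mu_X(x))$. Each point of $[0,\max_x\mu_X(x))$ then selects a transversal. This writes $\mu$ as a combination of transversals with total weight $\max_x\mu_X(x)$. The splitting preserves $L(Z)$ and, by \eqref{eq:mix}, does not increase $H(Y|Z)$. We may therefore work with decompositions $P=\sum_\tau a_\tau\tau$ into transversals. For these, $L(Z)=\sum_\tau a_\tau-P_X(x^*)$, where $x^*$ is a most likely value of $X$.

\emph{Upper bound.} Let $\rho>k(k-1)H_b(1/k)$, and suppose that an optimal decomposition has $L(Z)>0$. Then some $\tau$ with $a_\tau>0$ has a domain $D$ that omits $x^*$. For each $x\in D$ we have $P_X(x)\le P_X(x^*)$. So there is a transversal $\tau_x$ of positive weight whose domain contains $x^*$ and omits $x$.

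Remove a small weight $\varepsilon$ from $\tau$. For each $x\in D$, adjoin the point of $\tau$ above $x$ to a separate portion of $\tau_x$ of weight $\varepsilon$. This is again a decomposition of $P$, and its leakage is smaller by $\varepsilon$. By \eqref{eq:mix}, adjoining a point to a transversal with $j-1\le k-1$ points raises $F$ by at most $jH_b(1/j)\le kH_b(1/k)$. Since $|D|\le k-1$, the value of $H(Y|Z)$ rises by less than $\rho\varepsilon$, which contradicts optimality. Hence $\rho^*(P)\le k(k-1)H_b(1/k)$.

\emph{Lower bound.} Let $(X,Y)$ be uniform on the ordered pairs of distinct elements of $\{1,\dots,k\}$. The encoder $Z=Y$ has $H(Y|Z)=0$ and $L(Z)=\frac1{k-1}-\frac1k=\frac1{k(k-1)}$. In a private decomposition, $\sum_\tau a_\tau=1/k=P_X(x)$ for every $x$, so each transversal of positive weight has full domain. Its function $f$ has no fixed point and is therefore not constant. This gives $F(\tau)\ge kH_b(1/k)$, and so $C\ge H_b(1/k)$. By \eqref{eq:crit}, $\rho^*(P)\ge k(k-1)H_b(1/k)$.

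\begin{thebibliography}{16}

\bibitem{CS} V.~P. Crawford and J.~Sobel, ``Strategic information transmission,'' \emph{Econometrica}, vol.~50, pp. 1431--1451, 1982.

\bibitem{KG} E.~Kamenica and M.~Gentzkow, ``Bayesian persuasion,'' \emph{American Economic Review}, vol.~101, no.~6, pp. 2590--2615, 2011.

\bibitem{FN} F.~Farokhi and G.~Nair, ``Mutual information as privacy-loss measure in strategic communication,'' arXiv:1509.05502.

\bibitem{KGY} E.~Kaz{\i}kl{\i}, S.~Gezici, and S.~Y\"uksel, ``Quadratic privacy-signaling games and the MMSE information bottleneck problem for Gaussian sources,'' arXiv:2005.05743.

\bibitem{SSS} P.~A. Stavrou, S.~Sar{\i}ta\c{s}, and M.~Skoglund, ``Privacy signaling games with binary alphabets,'' arXiv:2111.05947.

\bibitem{BWI} Y.~O. Basciftci, Y.~Wang, and P.~Ishwar, ``On privacy-utility tradeoffs for constrained data release mechanisms,'' Mitsubishi Electric Research Laboratories, Tech. Rep. TR2016-019, 2016.

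\bibitem{RGperfect} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' arXiv:1712.08500.

\bibitem{ADAL} S.~Asoodeh, M.~Diaz, F.~Alajaji, and T.~Linder, ``Estimation efficiency under privacy constraints,'' arXiv:1707.02409.

\bibitem{RGtv} B.~Rassouli and D.~G\"und\"uz, ``Optimal utility-privacy trade-off with total variation distance as a privacy measure,'' arXiv:1801.02505.

\bibitem{RRG} B.~Rassouli, F.~E. Rosas, and D.~G\"und\"uz, ``Data disclosure under perfect sample privacy,'' arXiv:1904.01711.

\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{Journal of Research of the National Bureau of Standards}, vol.~49, pp. 263--265, 1952.

\bibitem{AV} N.~Alon and V.~H. V\~u, ``Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs,'' \emph{Journal of Combinatorial Theory, Series A}, vol.~79, pp. 133--160, 1997.

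\bibitem{Hastad} J.~H{\aa}stad, ``On the size of weights for threshold gates,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~7, pp. 484--492, 1994.

\bibitem{SC} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' arXiv:1305.3905.

\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Transactions on Information Theory}, vol.~64, no.~11, pp. 6967--6978, 2018.

\bibitem{HR} M.~E. Hellman and J.~Raviv, ``Probability of error, equivocation, and the Chernoff bound,'' \emph{IEEE Transactions on Information Theory}, vol.~16, no.~4, pp. 368--372, 1970.

\end{thebibliography}

\end{document}
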